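# Removing Cycles from Sum-Cost AND/OR Graphs of Bounded Treewidth Can Require Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic AND/OR graph with $N$ arcs can be unrolled into an acyclic one with $O(N^2)$ arcs that has the same minimal solution cost for every choice of arc costs. When the treewidth is bounded, linear size is enough for OR graphs, and it is also enough if only solvability has to be preserved. We show that no such saving is available for AND/OR graphs under the sum-cost criterion. For every $\varepsilon>0$ we construct graphs of branching factor 2 and constant treewidth $2^{O(1/\varepsilon^2)}$ for which every acyclic graph that preserves the exact minimal cost, for all values of the variable arc costs, has at least $N^{2-\varepsilon}$ arcs. The bound is unconditional, and the acyclic graph may have any shape. Algorithm S1 of Mahanti, Ghose and Sadhukhan solves the same graphs with a linear number of node evaluations. Its cost-dependent choice of nodes is therefore worth a nearly linear factor over every fixed computation by minima and sums, even on tree-like graphs.

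## 1 Introduction

AND/OR graphs [Martelli and Montanari 1973; Nilsson 1980] describe problems that are solved by splitting them into subproblems. The classical search algorithms assume an acyclic graph, whose costs can be computed in a topological order fixed before any cost is seen. Later algorithms handle cycles directly [Knuth 1977; Chakrabarti 1994; Jiménez and Torras 2000]. [Mahanti, Ghose and Sadhukhan 2003] gave a framework for cyclic graphs together with a bottom-up algorithm, S1, which uses each arc at most once. The order in which S1 visits the nodes depends on the costs.

One may ask whether this machinery can be dispensed with. If a cyclic graph could be rewritten, once and for all, as an acyclic graph of about the same size, then S1 could be replaced by a single pass in a fixed order. The most promising case is that of bounded treewidth. There, elimination of variables gives an acyclic graph of linear size for shortest paths, and also for the question of whether the start node is solvable.

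This paper shows that the improvement is impossible for minimal solution costs. Its contributions are the following.

1. We prove that for every sufficiently large constant $w$ there are AND/OR graphs with at most $N$ arcs, branching factor 2 and treewidth at most $w$, whose exact acyclic equivalents under the sum-cost criterion need at least $N^{2-35/\sqrt{\log_2 w}}$ arcs, for all large $N$ (Theorem 6.2). Unrolling gives $O(N^2)$ arcs, so the limiting exponent 2 is the right one.

2. We prove the bound for all circuits built from minima, sums and multiplications by positive constants (Theorem 6.1). It is not confined to repeated updates of the original nodes.

3. We give a method that works where arguments about solvability cannot, since solvability has equivalents of linear size on these graphs. The method uses the number of times that a shared subproblem is charged.

## 2 Definitions and Previous Work

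### 2.1 Definitions

We follow [Mahanti, Ghose and Sadhukhan 2003]. All graphs are finite, and the size of a graph is its number of arcs. Its treewidth is that of the underlying undirected graph.

A *solution graph* is an acyclic subgraph rooted at the start node $s$. It contains one child of each of its internal OR nodes and all children of each of its AND nodes, and all its leaves are terminal. Under the *sum-cost criterion* an arc is charged once for each path from $s$ in the solution graph that ends with that arc. The least cost of a solution graph is $h^*(s)$.

**Definition 2.1** In a *parametric* AND/OR graph, the cost of each arc is either a non-negative constant or an entry of a vector $x$ of variables. A variable may appear on many arcs. Two parametric graphs are *equivalent* if they have the same $h^*(s)$ for every $x$ whose entries are all at least 1.

The cost of a solution graph has the form $m\cdot x+\text{constant}$, with $m\ge 0$. We call $m$ its *multiplicity vector*. For a parametric graph $G$ that has a solution graph, put

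$$F_G(x)=\min_m\; m\cdot x \qquad (x\ge 0),$$

where the minimum ranges over the solution graphs of $G$.

**Definition 2.2** A *circuit* is a sequence of gates. Each gate is an input (a variable or the constant 0), the minimum or the sum of two earlier gates, or a positive constant times an earlier gate. The gates that it uses are its *children*. The last gate is the output.

**Lemma 2.1** *Let $G$ have a solution graph, and let $A$ be an acyclic graph with $M$ arcs that is equivalent to $G$. Then some circuit with at most $3M+1$ gates computes $F_G$ for all $x\ge0$.*

**Proof.** Take $x>0$, evaluate both graphs at $tx$, divide by $t$, and let $t\to\infty$. This gives $F_A(x)=F_G(x)$, and the equality extends to $x\ge0$ by continuity. Delete the unsolvable nodes of $A$ and set its constants to 0. Now $F_A$ is computed in topological order. Each arc needs at most one input, one gate to add its cost, and one gate to combine it with its siblings. One more gate holds 0. □

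### 2.2 Methods for Removing Cycles

The general method is *unrolling*. If $G$ has $n$ nodes, make $n+1$ layers of copies, let the arcs of each layer lead to the layer below, and make the internal nodes of the lowest layer nonterminal leaves. This is the Bellman–Ford computation, and it gives an equivalent acyclic graph of size $O(N^2)$.

For small treewidth one can use *elimination* instead. The next lemma is not new. Part (i) is Gaussian elimination over a semiring [Carré 1971; Lipton, Rose and Tarjan 1979]. The removal of cycles from Boolean circuits of bounded treewidth, as in part (ii), appears in [Amarilli, Bourhis, Monet and Senellart 2017]. We include a short proof for comparison; it is not used later.

**Lemma 2.2** *Let $G$ have size $N$, branching factor at most 2 and treewidth at most $w$, where $w\ge1$.*

*(i) If $G$ has only OR nodes, it has an equivalent acyclic AND/OR graph of size $O(w^2N)$.*

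*(ii) In general, there is an acyclic graph of size $2^{O(w)}N$ that has a solution of finite cost for exactly the same $x$ with entries in $\{1,\infty\}$ as $G$ does.*

**Proof.** Join the two children of every node by an edge. The treewidth stays at most $3w+2$, as is seen by adding to each bag the children of its members. Hence the nodes can be eliminated, with $s$ last, so that each has at most $3w+2$ remaining neighbours, which are then made into a clique.

Write the value of each node as a sum of terms, over the $(\min,+)$ semiring in (i) and the Boolean semiring in (ii). A term is a coefficient times a product of distinct node values. The nodes of a term, together with the node that it defines, form a clique.

To eliminate $n$, first drop from its equation the terms that contain $n$. These cannot improve its value. Then substitute the equation into the others and merge like terms. The clique property is kept, and only terms within the neighbourhood of $n$ are involved. The new coefficients cost $O(w^2)$ operations in (i), where a term has at most one node, and $2^{O(w)}$ operations in (ii). The coefficient computations form the required graph. □

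### 2.3 Lower Bounds

[Rivest 1977] showed that feedback can save a constant factor in monotone Boolean circuits. [Cavalar and Oliveira 2025] discuss the relation of cyclic circuits to the fusion method, including the quadratic cost of unrolling.

The closest lower bound to ours is that of [Eppstein 2023]. It shows that a fixed sequence of edge relaxations for shortest paths needs $\Omega(mn/\log n)$ steps on some graphs with $n$ vertices and $m$ edges. [Hu and Kozma 2024] sharpened the constant for complete graphs. These bounds apply to updates of the original graph only. By Lemma 2.2(i), no superlinear bound for general circuits can hold for shortest paths when the treewidth is bounded.

Lower bounds for $(\min,+)$ circuits are usually proved by following the computation of individual monomials [Jerrum and Snir 1982]. Gates that multiply by constants are studied in [Hertrich and Stargalla 2026]. We know of no earlier superlinear lower bound on the size needed to remove cycles from AND/OR graphs of bounded treewidth.

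### 2.4 Motivation for Current Work

Elimination succeeds when a large part of a graph can be summarized by a few values. With sum-cost, a summary must also account for how many times the part charges each node on its boundary. We choose a graph in which these counts record every choice made inside the part. A small circuit must then work through a solution a few steps at a time, in the order in which the solution uses them. The graph permits so many orders that a nearly quadratic number of gates is needed.

We borrow three ideas. A random path that must wait for each of its edges in a fixed schedule is used in [Eppstein 2023]. Replacing a vertex by a group of interchangeable copies is familiar from lifting arguments for monotone circuits [Raz and McKenzie 1999]. The matrices below are the free generators of [Sanov 1947].

## 3 A Family of Cyclic AND/OR Graphs

Fix integers $r\ge18$ and $k\ge1$, and put

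$$q=2^r,\quad \ell=2^{r^2-r},\quad b=q\ell=2^{r^2},\quad K=b^{2-18/r},\quad L=8kr^2 .$$

The treewidth will depend on $r$ alone. The words *vertex*, *edge* and *link* refer to an auxiliary network, while *node* and *arc* refer to the AND/OR graph.

### 3.1 Construction of the Graphs

**Definition 3.1** A *block* of depth 0 consists of an entry vertex, an exit vertex, and one edge from the entry to the exit. This edge is called *basic*.

A block of depth $d\ge1$ consists of a new entry, a new exit, and $b$ disjoint blocks of depth $d-1$, called its *parts*. It has the following further edges:

- from its entry to the entry of every part;
- from the exit of every part to the entry of every other part;
- from the exit of every part to its exit.

The parts are numbered $1,\dots,b$ and divided into $\ell$ *groups* of $q$ parts, in the same way in every block.

Let $D$ be a block of depth $k$. The *network* is obtained from $D$ by replacing every edge with a directed path of $3L$ *links*.

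**Definition 3.2** Let

$$M_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

The graph $G=G_{r,k}$ has two OR nodes $(p,1)$ and $(p,2)$ for each vertex $p$ of the network. The two nodes at the entry of $D$ are terminal leaves. The start node $s$ is an AND node whose children are the two nodes at the exit of $D$.

For each link $y$ from $p$ to $p'$, each *option* $o\in\{0,1\}$ and each $j\in\{1,2\}$, the node $(p',j)$ has a child reached by an arc of variable cost $x_{y,o,j}$. This child is an AND node. It requires $(p,1)$ and $(p,2)$ as many times as column $j$ of $M_o$ specifies.

A constant number of auxiliary nodes per link is used to realize the repetitions and to reduce the branching factor to 2. All other arcs cost 1.

**Remark 3.1** Ignore the unit costs, and let the values at $p$ form the row vector $(u,v)$. Option $o$ of the link offers the values $x_{y,o}+(u,v)M_o$ at $p'$, where $x_{y,o}=(x_{y,o,1},x_{y,o,2})$. In full, the link offers

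$$u'=\min(x_{y,0,1}+u,\;\; x_{y,1,1}+u+2v),\qquad v'=\min(x_{y,0,2}+2u+v,\;\; x_{y,1,2}+v).$$

**Lemma 3.1** *The network has at most $9Lb^{k+1}$ links. The graph $G$ has size $O(Lb^{k+1})$ and treewidth $O(b^2)$, with absolute constants.*

**Proof.** The number of edges in a block of depth $d$ satisfies $E_0=1$ and $E_d=bE_{d-1}+b^2+b$. Hence $E_k\le3b^{k+1}$, which gives both size bounds.

For each block of positive depth, form a bag from its entry and exit and those of its parts. These bags give a tree decomposition of $D$ of width $2b+1$. Subdividing edges does not raise this bound.

At most $b$ links enter any vertex $p$. Associate with $p$ its two nodes and the nodes created for these links, and associate $s$ with the exit of $D$. Each vertex receives $O(b)$ nodes. Every arc joins nodes of the same vertex or of the two ends of a link. Replacing each vertex in each bag by its nodes proves the claim. □

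### 3.2 Tours and Addresses

**Definition 3.3** A *route* is a sequence of $\ell$ parts, one from each group, in any order. A *pointed route* $(\tau,X)$ is a route $\tau$ with a distinguished part $X$ on it.

The only *tour* of a block of depth 0 is its edge. A tour of a deeper block goes from the entry to the exit along some route, and follows a tour of each part on that route. A *random tour* uses a uniformly random route and independent random tours of its parts.

A tour of $D$ is a simple path. Each basic edge on it has an *address* of depth $k$. This is the sequence of $k$ pointed routes that locates the edge, from the outermost block inwards.

**Definition 3.4** The pointed route $(\tau,X)$ *reaches* $(\tau',X')$ if some part occurs at or before $X$ in $\tau$, and also at or after $X'$ in $\tau'$.

Two addresses *conflict* if, for some $d$, they agree in their first $d-1$ entries and one of their $d$-th entries does not reach the other. A set of addresses is *conflict-free* if no two of its members conflict.

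**Lemma 3.2** *Suppose that the address of $e$ on a tour $\pi$ conflicts with the address of $e'$ on a tour $\pi'$. Then, after exchanging the two if necessary, the initial segment of $\pi$ ending with $e$ has no vertex in common with the final segment of $\pi'$ beginning with $e'$.*

**Proof.** Let the first $d-1$ entries agree, and let the $d$-th entry $(\tau,X)$ for $e$ fail to reach the $d$-th entry $(\tau',X')$ for $e'$. The common entries lead to a block $Y$.

Outside $Y$, the initial segment lies in entries of enclosing blocks and in parts that come earlier on the common routes. The final segment lies in exits of enclosing blocks and in parts that come later.

Inside $Y$, the initial segment lies in the entry of $Y$ and the parts at or before $X$ in $\tau$. The final segment lies in the exit of $Y$ and the parts at or after $X'$ in $\tau'$. In both cases the two sets are disjoint. □

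## 4 Analysis of Circuits for $G$

Throughout this section we fix a circuit with $S$ gates that computes $F=F_G$ for all $x\ge0$.

### 4.1 Derivations

An *option vector* $\omega$ assigns an option $\omega_y$ to every link $y$. For a tour $\pi$, exactly one solution graph uses only the variables $x_{y,\omega_y,j}$ with $y$ on $\pi$. We denote its multiplicity vector by $m(\pi,\omega)$. This vector is positive on all those variables.

**Lemma 4.1** *Let $m=m(\pi,\omega)$. There is a set $\Delta(\pi,\omega)$ of gates containing the output, and a vector $a_g\ge0$ for each $g\in\Delta(\pi,\omega)$, with the following properties.*

*(i) The vector of the output is $m$, and every $a_g$ vanishes wherever $m$ does. An input has a unit vector or the zero vector. A sum gate has both children in the set, and its vector is the sum of theirs. Any other non-input gate has a child in the set whose vector is a positive multiple of its own.*

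*(ii) $g(x)\le a_g\cdot x$ for all $x\ge0$.*

*(iii) $g(x)=a_g\cdot x$ for all $x\ge0$ with $F(x)=m\cdot x$.*

**Proof.** Let $x^\circ$ equal 1 on the support of $m$ and a sufficiently large number elsewhere. Then $F(x)=m\cdot x$ in a neighbourhood of $x^\circ$.

At each minimum gate keep one child that attains the minimum at $x^\circ$. Let $\Delta(\pi,\omega)$ consist of the gates that are still reachable from the output. Each of them now computes a linear form $a_g\cdot x$. This form satisfies (ii), with equality at $x^\circ$.

The form at the output is at least $m\cdot x$ near $x^\circ$ and equals it at $x^\circ$. So the two forms coincide. Every $a_g$ contributes to the output with a positive coefficient, and (i) follows.

If $F(x)=m\cdot x$, then (ii) is an equality at the output. Equality at a gate forces equality at its retained children. This proves (iii). □

Number the links of $\pi$ from 1 to $n$, starting at the entry of $D$. When the gate $g$ is understood, write $a_i\in\mathbb R^2_{\ge0}$ for the column of coefficients of $a_g$ on the two variables $x_{i,\omega_i}$.

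**Definition 4.1** The gate $g$ *touches* link $i$ if $a_i\ne0$. Its *height* $H(g)$ is the largest $h\ge0$ such that it touches all of the links $1,\dots,h$. The pair $(\pi,\omega)$ is *regular* if every $g\in\Delta(\pi,\omega)$ touches at most $L$ links numbered above $H(g)$.

### 4.2 Properties of Regular Pairs

**Lemma 4.2** *Fix a tour $\pi$ with $n$ links and choose $\omega$ uniformly at random. Then $(\pi,\omega)$ fails to be regular with probability at most $Sn2^{-L-1}$.*

**Proof.** We first show that a certain linear description of each gate does not depend on $\omega$.

Put $\varphi_0=0$. Take row vectors $\varphi_1,\dots,\varphi_n$ such that $\varphi_i>\varphi_{i-1}M_o$ in both coordinates, for both options $o$. These sequences form a non-empty open subset of $\mathbb R^{2n}$. Set

$$x_{i,o}=\varphi_i-\varphi_{i-1}M_o\qquad(1\le i\le n,\; o=0,1),$$

and give a sufficiently large value to all variables off $\pi$. By Remark 3.1, every solution graph that stays on $\pi$ has the value $\varphi_{n,1}+\varphi_{n,2}$, whatever options it uses. Hence $F(x)=m(\pi,\omega)\cdot x$ for every $\omega$.

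By Lemma 4.1(iii), whenever $g\in\Delta(\pi,\omega)$ we have

$$g(x)=\sum_{i=1}^n\varphi_i\lambda_i,\qquad\text{where }\ \lambda_i=a_i-M_{\omega_{i+1}}a_{i+1}\ \ (i<n),\quad \lambda_n=a_n .$$

The left side does not depend on $\omega$, and the identity holds on an open set. So the vectors $\lambda_i$ are the same for all $\omega$ with $g\in\Delta(\pi,\omega)$.

Next, let $a\ge0$ be a non-zero column. The first coordinate of $M_0a$ exceeds the second, and the second coordinate of $M_1a$ exceeds the first. Both matrices are invertible. Thus the product $M_oa$ always determines $a\ge0$, and it determines $o$ when $a\neq0$.

Now fix $g$ and $i$, and consider the option vectors for which $g\in\Delta(\pi,\omega)$ and $a_i=0$. Apply the relation

$$M_{\omega_{j+1}}a_{j+1}=a_j-\lambda_j$$

for $j=i,i+1,\dots,n-1$ in turn. It shows that all these option vectors give the same $a_j$ for every $j>i$. It also shows that they agree on every link above $i$ that $g$ touches. If there are more than $L$ such links, these option vectors have total probability at most $2^{-L-1}$.

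A gate that violates regularity is of this kind, with $i=H(g)+1$. A union bound over $g$ and $i$ completes the proof. □

**Lemma 4.3** *Let $(\pi,\omega)$ be regular. We can assign a gate $g(\pi,e)\in\Delta(\pi,\omega)$ to every basic edge $e$ of $\pi$ so that:*

*(i) the gates appear in the circuit in the same strict order as their edges appear on $\pi$;*

*(ii) $g(\pi,e)$ touches the first $L+1$ links of $e$, and at most $L$ links that come after $e$ on $\pi$.*

**Proof.** Consider a sum gate $g$ in $\Delta(\pi,\omega)$, and let $h$ be the larger height of its children. Then $H(g)\ge h$. Each of the links $h+1,\dots,H(g)$ is touched by a child and lies above that child's height. By regularity, $H(g)\le h+2L$. Any other non-input gate has a retained child of the same height.

Start at the output, whose height is $n$, and always move to a retained child of greatest height. The heights never increase, they fall by at most $2L$ in a step, and they end at a value of at most 1.

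Let $e$ consist of the links $t+1,\dots,t+3L$. Some gate of this chain has its height among the $2L$ values $t+L+1,\dots,t+3L$. Take it as $g(\pi,e)$. These ranges are disjoint for different edges, which gives (i). The height and regularity give (ii). □

**Lemma 4.4** *Let $(\pi,\omega)$ and $(\pi',\omega)$ be regular, with the same $\omega$. If the address of $e$ on $\pi$ conflicts with the address of $e'$ on $\pi'$, then $g(\pi,e)\neq g(\pi',e')$.*

**Proof.** Suppose that both gates equal $g$. Let $a$ and $a'$ be its vectors for $\pi$ and $\pi'$, and let $m'=m(\pi',\omega)$. By Lemma 3.2 we may assume that the initial segment $P$ of $\pi$, ending with $e$, is vertex-disjoint from the final segment of $\pi'$, beginning with $e'$.

Outside $P$, the vector $a$ touches at most $L$ links. The vector $a'$ touches $L+1$ links of $e'$. So some link $y$ of $e'$ is touched by $a'$ and not by $a$.

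Let $J$ consist of the links of $\pi'$ and the links touched by $a$. Define $x$ as follows:

- the two variables of option $\omega_y$ on $y$ equal 1;
- for each other link $z\in J$, the two variables of option $\omega_z$ equal 0;
- all remaining variables equal a sufficiently large number.

Then $a\cdot x=0$ and $a'\cdot x>0$.

We claim that $F(x)=m'\cdot x$. It is enough to consider solution graphs that avoid the large variables. Such a graph uses only links of $J$, with the options given by $\omega$. If it uses the last link of an edge of $D$, it uses all $3L$ links of that edge, because each inner vertex of the edge has only one incoming link.

An edge that lies neither on $P$ nor on $\pi'$ has at most $L$ links in $J$, so it cannot be used. No edge of $P$ enters the final segment of $\pi'$. Consequently the solution graph agrees with the one for $(\pi',\omega)$ from $s$ down to and including the link $y$. It charges the variables of $y$ at least as often as $m'$ does, and the claim follows.

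Now Lemma 4.1(iii) for $\pi'$ gives $g(x)=a'\cdot x>0$. Lemma 4.1(ii) for $\pi$ gives $g(x)\le a\cdot x=0$. This is a contradiction. □

## 5 Covering Tours by Conflict-Free Sets

Section 4 associates a conflict-free set of addresses with each gate. We now show that a short sequence of such sets cannot accommodate most tours. This section makes no reference to costs.

### 5.1 Frequent Parts

The first lemma is a reverse hypercontractive inequality, in the spirit of [Mossel, O'Donnell, Regev, Steif and Sudakov 2006]. We prove the form that we need. Put $\theta=2/r$ and $\gamma=1-2^{-\sqrt q}$.

**Lemma 5.1** *Let $Z\subseteq\{1,\dots,q\}^t$ have density $\mu$. Let $W_1,\dots,W_t$ be independent, uniformly random subsets of $\{1,\dots,q\}$. Then $Z$ meets $W_1\times\dots\times W_t$ with probability at least $\gamma^t\mu^\theta$.*

**Proof.** We use induction on $t$, the case $t=0$ being immediate. Let $\mu_1\ge\dots\ge\mu_q$ be the densities of the sections of $Z$ along the first coordinate. Put $\mu_{q+1}=0$ and $d_j=\mu_j^\theta-\mu_{j+1}^\theta$.

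Apply the induction hypothesis to the densest section indexed by $W_1$. The set $W_1$ includes one of the first $j$ sections with probability $1-2^{-j}$. So the required probability is at least

$$\gamma^{t-1}\sum_{j=1}^q d_j(1-2^{-j}).$$

For every $j$ we have $1-2^{-j}\ge\gamma(j/q)^\theta$. For $j\ge\sqrt q$ this follows from $1-2^{-j}\ge\gamma$. For $j<\sqrt q$ it follows from $(j/q)^\theta\le q^{-\theta/2}=1/2$.

Finally, use the triangle inequality in $L^{1/\theta}$ for the uniform measure on $\{1,\dots,q\}$:

$$\sum_j d_j(j/q)^\theta=\sum_j d_j\,\|\mathbf 1_{\{1,\dots,j\}}\|_{1/\theta}\ \ge\ \Big\|\sum_j d_j\mathbf 1_{\{1,\dots,j\}}\Big\|_{1/\theta}=\mu^\theta .\qquad\square$$

**Definition 5.1** Let $B$ be a set of pointed routes. A part $X$ is *frequent* for $B$ if $(\tau,X)\in B$ holds with probability at least $b^{-4}$ for a random route $\tau$.

**Lemma 5.2** *If every member of $B$ reaches every member of $B$, then at most $2^{16r+2}$ parts are frequent for $B$.*

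**Proof.** For a set $U$ of parts, let $f(U)=1$ if there is some $(\tau,X)\in B$ for which $U$ contains $X$ and all parts before it in $\tau$. Otherwise let $f(U)=-1$. The function $f$ is monotone.

Take $(\tau,X)\in B$. Suppose that $U$ contains all parts before $X$ in $\tau$ and none of those after it. Then $f(U\cup\{X\})=1$. Also $f(U\setminus\{X\})=-1$, since a member of $B$ witnessing the value 1 would fail to reach $(\tau,X)$. So $X$ is pivotal for $f$ at $U$.

Now let $X$ be frequent. Fix an order of the groups for which the probability in Definition 5.1 is still at least $b^{-4}$. Consider the choices of parts in the other $\ell-1$ groups that put $(\tau,X)$ in $B$. They form a set $Z$ of density at least $b^{-4}$.

Choose $U$ uniformly at random. For each group before that of $X$, let $W_j$ be its members inside $U$. For each later group, let $W_j$ be its members outside $U$. If $Z$ meets the product of these sets, then $X$ is pivotal at $U$.

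Since $\sqrt q=2^{r/2}\ge r^2$, we have $\gamma^{\ell}\ge1-\ell2^{-\sqrt q}\ge1/2$. By Lemma 5.1, $X$ is pivotal with probability at least

$$\tfrac12\, b^{-4\theta}=2^{-8r-1}.$$

For a monotone function with values $\pm1$, the probability that $X$ is pivotal equals the Fourier coefficient of $f$ at $\{X\}$ [O'Donnell 2014]. By Parseval's identity, the squares of these probabilities sum to at most 1. The bound follows. □

### 5.2 Length of a Covering Sequence

**Definition 5.2** A sequence $Q_1,\dots,Q_S$ of sets of addresses *covers* a tour if the addresses of its basic edges, taken in order, belong to sets $Q_g$ with strictly increasing indices $g$.

**Lemma 5.3** *Let $d\ge0$ and $S<K^d$. A sequence of $S$ conflict-free sets of addresses of depth $d$ covers a random tour of depth $d$ with probability at most $1/2$.*

**Proof.** We use induction on $d$. For $d=0$ the sequence is empty and covers nothing.

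Let $d\ge1$ and $T=K^{d-1}$, which is an integer. Let $B_g$ be the set of first entries of the addresses in $Q_g$. It satisfies the hypothesis of Lemma 5.2. For each $(\tau,X)\in B_g$, the addresses in $Q_g$ that begin with $(\tau,X)$, with that entry removed, form a conflict-free set of depth $d-1$.

*Step 1: many parts need a long interval.* Let the outer route be $\tau=(X_1,\dots,X_\ell)$. Put $t_0=0$. Let $t_i$ be the least $t$ for which $Q_1,\dots,Q_t$ covers the tour through the end of $X_i$, or $\infty$ if there is none.

If $t_{i-1}$ is finite, take the first $T-1$ indices $g>t_{i-1}$ with $(\tau,X_i)\in B_g$, or all such indices if there are fewer. Call $i$ *slow* if the corresponding sets of depth $d-1$ do not cover the tour of $X_i$. Also call $i$ slow if $t_{i-1}=\infty$.

Condition on $\tau$ and on the tours of the earlier parts. By the induction hypothesis, $i$ is slow with probability at least $1/2$. So the number of slow indices stochastically dominates a binomial variable with parameters $\ell$ and $1/2$. By Chebyshev's inequality, it is less than $\ell/4$ with probability at most $4/\ell\le1/8$.

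Suppose that the tour is covered and at least $\ell/4$ indices are slow. Then $\tau$ has the following property.

> $(\ast)$ There are $\ell/4$ parts of $\tau$, and disjoint intervals of indices in the same order, such that the interval of each chosen part $X$ contains at least $T$ indices $g$ with $(\tau,X)\in B_g$.

It remains to show that $(\ast)$ has probability at most $1/4$.

*Step 2: infrequent parts contribute little.* Count the pairs $(g,X)$ for which $(\tau,X)\in B_g$ but $X$ is not frequent for $B_g$. Since $S<b^2T$, their expected number is at most $Sb\cdot b^{-4}\le T/b$. By Markov's inequality, there are fewer than $T/2$ such pairs except with probability $2/b\le1/8$.

In that case each interval in $(\ast)$ contains at least $T'=\lfloor T/2\rfloor+1$ indices at which its part is frequent.

*Step 3: frequent parts give a short word.* For each part $X$, list the indices at which it is frequent and mark every $T'$-th one. Write down the parts of all marked pairs $(g,X)$ in order of $g$, breaking ties arbitrarily. This word does not depend on $\tau$. By Lemma 5.2, its length $\rho$ satisfies

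$$\rho\le 2^{16r+2}S/T'\le2^{16r+3}K=2^{3-r}\,\ell b .$$

When $(\ast)$ and the conclusion of Step 2 both hold, each chosen interval contains a marked index for its part. Then $\tau$ and the word have a common subsequence of length $\nu=\ell/4$.

Any $\nu$ specified positions of $\tau$ hold $\nu$ specified parts with probability at most

$$\frac1{q^\nu\,\ell(\ell-1)\cdots(\ell-\nu+1)}\le(2/b)^\nu .$$

So such a common subsequence exists with probability at most

$$\binom{\rho}{\nu}\binom{\ell}{\nu}\Big(\frac2b\Big)^{\nu}\le\Big(\frac{12\rho}{\ell}\cdot16\cdot\frac2b\Big)^{\nu}\le\big(384\cdot2^{3-r}\big)^{\nu}\le\frac18 .$$

Thus $(\ast)$ has probability at most $1/4$, and the tour is covered with probability at most $3/8$. □

## 6 The Lower Bound

**Theorem 6.1** *For $r\ge18$ and $k\ge1$, every circuit that computes $F_{G_{r,k}}$ exactly for all $x\ge0$ has at least $K^k=(b^k)^{2-18/r}$ gates.*

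**Proof.** Suppose that a circuit has $S<K^k\le b^{2k}$ gates. A tour has $n\le9Lb^{k+1}$ links, and $2^L=b^{8k}$. Therefore

$$Sn2^{-L-1}\le 9L\cdot2^{-L/2-1}\le1/4 .$$

By Lemma 4.2 and averaging, there is a single option vector $\omega$ for which $(\pi,\omega)$ is regular with probability at least $3/4$ over a random tour $\pi$. Fix this $\omega$.

For each tour $\pi$ with $(\pi,\omega)$ regular, and each basic edge $e$ of $\pi$, put the address of $e$ into the set $Q_g$ belonging to the gate $g=g(\pi,e)$. By Lemma 4.4, every $Q_g$ is conflict-free. By Lemma 4.3(i), the sequence $Q_1,\dots,Q_S$ covers all these tours. It thus covers a random tour with probability at least $3/4$, contrary to Lemma 5.3. □

**Theorem 6.2** *There is a constant $w_0$ such that, for every $w\ge w_0$ and all sufficiently large $N$, some parametric AND/OR graph $G$ has the following properties.*

1. *$G$ has at most $N$ arcs, branching factor 2 and treewidth at most $w$. Each arc has cost 1 or a variable of its own.*
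2. *Under the sum-cost criterion, every acyclic AND/OR graph equivalent to $G$ has at least $N^{2-35/\sqrt{\log_2w}}$ arcs.*

**Proof.** Put $r=\lfloor\sqrt{(\log_2w)/3}\rfloor$. For large $w$ we have $r\ge18$, and Lemma 3.1 bounds the treewidth of $G_{r,k}$ by $O(2^{2r^2})\le2^{3r^2}\le w$.

Take the largest $k$ for which the size bound $O(kr^2b^{k+1})$ of Lemma 3.1 is at most $N$. Since $r$ is fixed, $b^k=N^{1-o(1)}$. By Lemma 2.1 and Theorem 6.1, an acyclic equivalent has at least $(K^k-1)/3$ arcs. This exceeds $N^{2-19/r}$ for large $N$. Finally, $19/r\le35/\sqrt{\log_2w}$ for large $w$, because $19\sqrt3<35$. □

**Remark 6.1** A fixed sequence of node evaluations that starts from the value $\infty$ at internal nodes is an acyclic graph, with one node for each evaluation. Hence any such sequence that finds $h^*(s)$ for all arc costs obeys the bound of Theorem 6.2, up to a factor 2. On the same graphs S1 makes $O(N)$ node evaluations.

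**Remark 6.2** The theorem concerns exact equality of costs for all $x$. The proof uses solution graphs that charge some arcs exponentially many times, and cost vectors with very large entries. It gives no bound for approximate costs, for costs restricted to a small range, or for algorithms that branch on the values they compute.

## 7 Summary and Future Work

Bounded treewidth allows cycles to be removed at linear cost from OR graphs, and from AND/OR graphs when only solvability matters. We have shown that the exact sum-cost behaves differently. As the constant bound on the treewidth grows, the exponent of the necessary size tends to 2, the exponent of plain unrolling. A direct treatment of cycles, such as that of S1, therefore cannot be replaced by an acyclic reformulation of nearly linear size, even for tree-like graphs.

Three questions remain. First, our value of $w_0$ is very large, and the least treewidth at which superlinear size becomes necessary is unknown. Second, we do not know whether the exponent stays strictly below 2 for every fixed treewidth. Third, it is open whether the bound persists when $h^*(s)$ need only be approximated, or when the max-cost criterion is used.

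## References

- Amarilli, A., Bourhis, P., Monet, M. and Senellart, P. 2017. Combined tractability of query evaluation via tree automata and cycluits. *Proc. ICDT*. See also arXiv:1808.04663.
- Carré, B. A. 1971. An algebra for network routing problems. *J. Inst. Math. Appl.* 7.
- Cavalar, B. P. and Oliveira, I. C. 2025. Boolean circuit complexity and two-dimensional cover problems. arXiv:2503.14117.
- Chakrabarti, P. P. 1994. Algorithms for searching explicit AND/OR graphs and their applications to problem reduction search. *Artificial Intelligence* 65.
- Eppstein, D. 2023. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230.
- Hertrich, C. and Stargalla, M. 2026. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.
- Hu, J. and Kozma, L. 2024. Non-adaptive Bellman-Ford: Yen's improvement is optimal. arXiv:2402.10343.
- Jerrum, M. and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.
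- Jiménez, P. and Torras, C. 2000. An efficient algorithm for searching implicit AND/OR graphs with cycles. *Artificial Intelligence* 124.
- Knuth, D. E. 1977. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.
- Lipton, R. J., Rose, D. J. and Tarjan, R. E. 1979. Generalized nested dissection. *SIAM J. Numer. Anal.* 16.
- Mahanti, A., Ghose, S. and Sadhukhan, S. K. 2003. A framework for searching AND/OR graphs with cycles. arXiv:cs/0305001.
- Martelli, A. and Montanari, U. 1973. Additive AND/OR graphs. *Proc. IJCAI*.
- Mossel, E., O'Donnell, R., Regev, O., Steif, J. E. and Sudakov, B. 2006. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154.
- Nilsson, N. J. 1980. *Principles of Artificial Intelligence*. Tioga.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
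- Raz, R. and McKenzie, P. 1999. Separation of the monotone NC hierarchy. *Combinatorica* 19.
- Rivest, R. L. 1977. The necessity of feedback in minimal monotone combinational circuits. *IEEE Trans. Computers* C-26.
- Sanov, I. N. 1947. A property of a representation of a free group. *Doklady Akad. Nauk SSSR* 57.
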